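# On Overcomplete Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Markov chains on $n$ states can be unmixed in polynomial time from trajectories of a fixed length $t$. The known rank-based methods cannot go beyond $n^{\lfloor (t-1)/2\rfloor}$ chains. For uniformly random chains, we recover $n^{7/4-\epsilon}$ chains from trajectories of length *four*, and $n^{t/2-\epsilon}$ chains for every $t\ge5$. The algorithm works from samples and has vanishing error. For $t\ge5$ we also prove that $t/2$ is the exact threshold exponent for estimating a higher moment of the mixture by low-degree polynomials.

## 1 Introduction

A mixture of Markov chains describes a population whose members move through the same states according to different rules. The data are *$t$-trails*: sequences of $t$ states, each produced by one of $L$ unknown chains on $n$ states. Gupta, Kumar and Vassilvitskii [4] showed that the exact distribution of 3-trails determines almost every mixture with $L\le n/2$, and gave a spectral algorithm that finds it.

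The restriction on $L$ matters. An app may offer a few dozen actions, yet be used in thousands of ways, in sessions that last only a few steps. One would like to know how many more chains each additional step lets us recover. There are $n^t$ trail probabilities and about $n^2$ parameters per chain, so counting leaves room for up to $n^{t-2}$ chains.

Earlier work takes one of two approaches. The first fixes a state in the middle of the trail, which makes the past and the future independent within each chain, and factors the resulting matrix. This underlies [4], its extension to disconnected chains [15], and the identification results in econometrics [5, 7]. Methods for hidden Markov models [1, 13] rest on similar rank conditions. The matrix has size $n^a\times n^{t-1-a}$ and must have rank $L$, so this approach stops at or before $L=n^{\lfloor (t-1)/2\rfloor}$. The second approach clusters individual trails [8, 9]. It needs trails long enough to reveal which chain produced them.

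**Our contributions.** We study the random mixtures that serve as the synthetic benchmark in [4].

(i) We give a polynomial-time algorithm that recovers every chain from $O(Ln^t)$ sampled trails whenever $L\le n^{\kappa-\epsilon}$, where

$$\kappa=7/4\quad\text{for }t=4,\qquad\qquad \kappa=t/2\quad\text{for }t\ge5 .$$

This passes the rank ceiling by a polynomial factor for every $t\ge4$. In particular, four observed states suffice to unmix far more chains than there are states.

| Trail length $t$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Exponent of the rank ceiling | 1 | 2 | 2 | 3 | 3 |
| Exponent $\kappa$ | 7/4 | 5/2 | 3 | 7/2 | 4 |

(ii) The algorithm works by estimating high-order moments of the mixture. For $t\ge5$ we show that this task has a sharp threshold exponent. Polynomials of constant degree succeed when $L\le n^{t/2-\epsilon}$. All polynomials of degree $n^{\delta}$ fail when $L\ge n^{t/2+\epsilon}$, even given the exact trail distribution.

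The results are asymptotic and average-case. The error is $n^{-\Omega(1)}$ rather than zero, and the exponent of the running time is a large function of $t$ and $\epsilon$. We do not prove that $7/4$ is optimal.

The closest work in technique concerns random overcomplete tensors [3, 6, 10]. We borrow tensor networks from [6, 11] and rounding by Gaussian contraction from [10]. Wein [17] showed that order-$k$ tensors have a low-degree threshold at rank $n^{k/2}$, using a large well-connected network for the upper bound. Our lower bound is in the framework of [12] and uses a dual certificate, as do [14, 17].

These results do not apply to trails directly. A chain does not contribute a rank-one tensor, and the natural rank-one approximation has error of the same order as the signal. The exponent $7/4$ arises from the overlap between consecutive transitions.

**Organization.** Section 2 fixes the model. Section 3 builds a network of trails and states the condition it must satisfy. Section 4 gives the algorithm, and Section 5 the lower bound. Section 6 verifies the condition of Section 3.

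## 2 Preliminaries

A mixture consists of stochastic $n\times n$ matrices $M^1,\dots,M^L$ and starting vectors $s^1,\dots,s^L$. To draw a $t$-trail, pick the pair $(\ell,i)$ with probability $s^\ell_i$ and take $t-1$ steps of $M^\ell$ from $i$. We regard the start as a step out of a dummy state $0$, and put $M^\ell(0,\cdot)=Ls^\ell$.

**Definition 1** (Random mixture). *In a random mixture, the rows $M^\ell(k,\cdot)$, for $\ell\in[L]$ and $0\le k\le n$, are independent and uniform on the probability simplex in $\mathbb R^n$.*

As in [4], $\mathrm{error}(M,M')$ is the total variation distance between corresponding rows, averaged over rows $1,\dots,n$.

Let $X^\ell=nM^\ell$. For a sequence $w=(w_1,\dots,w_j)$ with $j\le t$, set $w_0=0$ and

$$Z^\ell(w)=\prod_{a=1}^jX^\ell(w_{a-1},w_a),\qquad Y(w)=\sum_\ell Z^\ell(w).$$

A trail begins with $w$ with probability $Y(w)/(Ln^j)$. We extend such arrays multilinearly to vectors in $\mathbb R^n$, so that $Y(u_1,\dots,u_j)=\sum_wY(w)\prod_au_a(w_a)$.

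Throughout, $t\ge4$ and $\epsilon\in(0,1)$ are fixed, $n\to\infty$, and constants may depend on $t$ and $\epsilon$. We write $\|f\|_\nu=(\mathbb E|f|^\nu)^{1/\nu}$. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. If $\|f\|_\nu=O(\sigma)$ for every fixed $\nu$, then for every fixed $\gamma>0$ we have $|f|\le n^\gamma\sigma$ with overwhelming probability.

We use two facts about the model. First, a row of $X^\ell$ is a row of independent standard exponentials $W(k,\cdot)$ divided by its mean. Hence its entries have bounded moments, and

$$\|X^\ell(k,i)-W(k,i)\|_\nu=O(n^{-1/2})\quad\text{for fixed }\nu. \tag{1}$$

Second, the mixture is uniform on a convex body. By Carbery and Wright [2], every polynomial $f$ of degree $d$ in its entries satisfies

$$\|f\|_\nu\le(C_d\,\nu)^d\,\|f\|_1\qquad(\nu\ge1), \tag{2}$$

where $C_d$ depends only on $d$.

## 3 Conditions for reconstruction

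To see why one might pass the rank ceiling, take $t=6$. Replacing the first, third and fifth factors of $Z^\ell(w)$ by their mean, which is $1$, leaves $X^\ell(w_1,w_2)X^\ell(w_3,w_4)X^\ell(w_5,w_6)$. This is a rank-one tensor in dimension $n^2$, and no state has been spent separating past from future. The replaced factors fluctuate as much as the retained ones. They will average out, however, in a product of many trails in which retained transitions occur twice and the others once.

For $t=4$ this recipe gives only a matrix. Instead we retain the start, and the transitions into and out of the third state. Doubling both of these transitions leads us to groups of four trails that share their third state.

**The graph.** Take the torus of *sites* $(\sigma,\tau)\in\mathbb Z_m^2$. Each site has four *nodes*: north, east, south and west. Every node has one edge of each of three colors.

- Color 1 joins east of $(\sigma,\tau)$ to west of $(\sigma+1,\tau)$, and north of $(\sigma,\tau)$ to south of $(\sigma,\tau+1)$.
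- Color 2 joins north to east, and south to west, within a site.
- Color 3 joins east to south, and west to north, within a site.

**Words.** Each node carries a *word* of $t$ letters. A letter is an index variable, and is either *signed* or *plain*.

For $t\ge5$, let $(\alpha_2,\alpha_1,\alpha_3)=(\lfloor t/3\rfloor,\lfloor (t+1)/3\rfloor,\lfloor (t+2)/3\rfloor)$. Each edge of color $a$ has its own string of $\alpha_a$ signed letters. The word of a node concatenates the strings of its edges in the color order $2,1,3$.

For $t=4$, each edge has one signed letter and each site has one plain letter. The word of a node consists of its color-1 letter, its color-2 letter, the letter of its site, and its color-3 letter, in that order.

All these letters are called *summed*.

**Ports.** Let $m=q\Delta$. We turn the $q$ sites $(a\Delta,a\Delta)$ into *ports*. At each port we *open* one edge, replacing its string by new *free* letters. There are two kinds of port.

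- At a *row port* we open the east–south edge. For $t\ge5$, its string becomes $\mathsf k\,\mathsf i$ at one end and $\mathsf k\,\mathsf j$ at the other. For $t=4$, it becomes $\mathsf i$ at one end and $\mathsf j$ at the other, and the letter of the site becomes the free letter $\mathsf k$.
- At a *start port* we open the edge whose string begins the word of the east node. The string becomes $\mathsf i$ at one end and $\mathsf j$ at the other.

The letter $\mathsf k$ is plain, and $\mathsf i,\mathsf j$ are signed. Each port has its own free letters.

**Labels.** A letter takes values, called *labels*, in $\mathbb R^n$. Each summed letter owns a private *pool* of $2h$ states, split into $h$ pairs $(i,j)$. It has one label per pair, namely $e_i-e_j$ if it is signed and $e_i$ if it is plain.

Let $A$ be the set of states in no pool. A free plain letter has the labels $e_k$ for $k\in A$. A free signed letter has the labels $e_i-1_A/|A|$ for $i\in A$. All labels have $\ell_1$ norm at most $2$, and the coordinates of a signed label sum to zero.

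Given an array $G_v$ at each node $v$, the value of the *network* is

$$\mathcal N(G)=\underset{\text{labels of the summed letters}}{\operatorname{average}}\ \prod_vG_v(\text{labeled word of }v).$$

It is a tensor with one index in $A$ for each free letter.

Now let $\pi$ be a partition of the nodes into blocks. An edge *crosses* if its ends lie in different blocks. A summed signed letter is *cut* if its edge crosses. A summed plain letter is *cut* if a color-3 edge of its site crosses. Let $V(\pi)$ be the number of cut letters.

**Definition 2** (Robust). *The network is $\lambda$-robust if every partition $\pi$, say with $r$ blocks, satisfies:*

*(a) $V(\pi)\ge\lambda(r-1)$;*

*(b) some block contains the sites of all but at most $V(\pi)$ ports.*

We will see that splitting the nodes among $r$ chains produces noise of relative variance $L^{r-1}h^{-V(\pi)}$. Condition (a) makes this small when $L\ll h^\lambda$. Condition (b) keeps the noise from concentrating in a few directions. Theorem 11 shows that for every $q$ and every $\lambda<\kappa$, a large enough constant $\Delta$ makes the network $\lambda$-robust.

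## 4 Reconstruction algorithm

**Theorem 3** (Reconstruction). *Let $L\le n^{\kappa-\epsilon}$. There is a polynomial-time algorithm that, given $L$ and $O(Ln^t)$ independent $t$-trails from a random mixture, outputs chains $\hat M^1,\dots,\hat M^L$ with the following property. With probability $1-o(1)$, after reordering, every $\ell$ satisfies*

$$\mathrm{error}(\hat M^\ell,M^\ell)\le n^{-\epsilon/(8t)},\qquad d_{\rm TV}\big(\hat M^\ell(0,\cdot),M^\ell(0,\cdot)\big)\le n^{-\epsilon/(8t)}.$$

Set

$$\eta=\frac{\epsilon}{2t},\qquad h=\lceil n^{1-\eta}\rceil,\qquad\lambda=\kappa-\frac\epsilon4,\qquad B=\lceil t/\eta\rceil,\qquad p=B+t.$$

We use a $\lambda$-robust network with $3p$ row ports and one start port. It has constant size, so the pools hold $O(h)=o(n)$ states. Since $h^\lambda\ge n^{\kappa-\epsilon/2}$ and $\lambda\le t/2$, a partition with $r$ blocks satisfies

$$L^{r-1}h^{-V(\pi)}\le(L/h^\lambda)^{V(\pi)/\lambda}\le n^{-2\eta V(\pi)}. \tag{3}$$

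The algorithm has four steps, each of which runs in polynomial time.

(i) *Counting*: Estimate $Y$ from a separate batch of trails at each node.

(ii) *Lifting*: Evaluate the network. The result is close to a sum of $L$ nearly orthogonal rank-one tensors.

(iii) *Diagonalization*: Separate these tensors by random contractions.

(iv) *Row recovery*: Read a chain from each tensor.

In this section, inner products and norms of arrays are averages over their entries, so $\|x\|^2$ is the mean square entry. Operator norms are taken with respect to these inner products.

Let $x^\ell_k\in\mathbb R^A$ be the restriction of $X^\ell(k,\cdot)$ to $A$, minus its mean over $A$. For $k,i,j\in A$ put

$$y^\ell(k,i,j)=x^\ell_k(i)\,x^\ell_k(j),\qquad z^\ell(i,j)=x^\ell_0(i)\,x^\ell_0(j).$$

Standard concentration for independent exponentials gives the following with overwhelming probability, for all $k$ and all $\ell\ne\ell'$:

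$$\big|\,\|x_k^\ell\|-1\big|\le n^{-0.4},\qquad|\langle x^\ell_k,x^{\ell'}_k\rangle|\le n^{-0.4},\qquad\Big|\operatorname*{average}_{i\in A}X^\ell(k,i)-1\Big|\le n^{-0.4}. \tag{4}$$

Likewise, every entry of $X^\ell$ is at most $\log^2n$. Since $1-e^{-0.9}>0.59$, at least $55\%$ of the entries of each $x^\ell_k$ are below $-0.1$.

### 4.1 Counting

If the word of node $v$ has length $j$, draw a Poisson number of fresh trails with mean $Ln^j$. Let $\hat Y_v(w)$ count those that begin with $w\in[n]^j$. With overwhelming probability this uses $O(Ln^t)$ trails in total.

Given the mixture, the counts are independent Poisson variables with means $Y(w)$. We write

$$\hat Y_v=\sum_\ell Z^\ell+\Xi_v, \tag{5}$$

where $\Xi_v$ is the centered sampling noise.

### 4.2 Lifting

We first evaluate the network on one chain. The next two lemmas hold for any fixed collection of ports.

**Lemma 4.** *There is an integer $c\ge1$, computable from the words of the network, with the following property. Let $\Theta^\ell$ be the tensor product of a copy of $y^\ell$ for each row port and a copy of $z^\ell$ for each start port. Then each entry of $\mathcal N(Z^\ell)-c\,\Theta^\ell$ has $\|\cdot\|_\nu=O(n^{-\eta})$ for every fixed $\nu$.*

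*Proof.* By (2), and since $h^{-1/2}\le n^{-\eta}$, it suffices to prove the bound $O(h^{-1/2})$ for $\nu=2$. Each entry is a polynomial of bounded degree whose coefficients have bounded absolute sum. So by (1) we may replace $X^\ell$ by $W$.

Condition on all $W(k,i)$ with $k\in A\cup\{0\}$ and $i\in A$. Two labelings that differ at every summed letter give conditionally independent products. All but an $O(1/h)$ fraction of pairs of labelings are of this kind. Hence the expected conditional variance is $O(1/h)$, and it remains to compute the conditional mean.

A *step* of a word is a pair of consecutive letters, or the pair formed by $0$ and the first letter. Write $W=1+\xi$ and expand. A term chooses, at each node, a state from the support of each label and a set of steps that contribute a factor $\xi$. If a signed letter lies on no chosen step of a node containing it, the terms cancel when we sum over its state. We discard those terms.

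Call $(\mathsf k,\mathsf i)$, $(\mathsf k,\mathsf j)$, $(0,\mathsf i)$ and $(0,\mathsf j)$ the *port steps*. Every other step contains a summed signed letter, which lies in exactly two nodes. The variable $\xi$ of such a step has mean $0$ and variance $1$, and can occur only at those two nodes. A term therefore survives exactly when each such variable that occurs does so at both nodes. In that case the two nodes choose the same state for every summed signed letter, so the signs of these letters multiply to $+1$.

A surviving term chooses every port step. At a row port, $\mathsf i$ and $\mathsf j$ end their words and lie on no other step. At a start port, the only other step containing $\mathsf i$ has the form $(\mathsf i,a)$. It cannot be matched, since $a$ follows a summed letter in its other node. The same holds for $\mathsf j$.

Summing the port steps over the states of the free letters gives the entry of $\Theta^\ell$. The number $c$ of surviving ways to make the remaining choices does not depend on the labels. It is positive: choose every step that two nodes share, with matching states. These steps cover all summed signed letters, because a string either has length at least two, or begins both of its words, or (for $t=4$) is adjacent to the letter of its site. $\square$

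Next we substitute (5) into the network and expand. A *pattern* $\pi$ is a partition of the nodes in which some singleton blocks are *marked*. Put $\Xi_v$ at each marked node $v$, and assign distinct chains to the unmarked blocks. Let $\mathcal N_\pi$ be the sum of the network values over all such assignments. Then

$$\mathcal N(\hat Y)=\sum_\pi\mathcal N_\pi,$$

and the number of patterns is constant. If an unmarked block has been designated as the *main block*, let $\mathcal N_{\pi,\ell}$ be the part of $\mathcal N_\pi$ in which that block receives chain $\ell$.

**Lemma 5.** *Let $\pi$ have $r\ge2$ blocks. For every fixed $\nu$, each entry of $\mathcal N_{\pi,\ell}$ has $\|\cdot\|_\nu=O(n^{-\eta V(\pi)})$, and each entry of $\mathcal N_\pi$ has $\|\cdot\|_\nu=O(\sqrt L\,n^{-\eta V(\pi)})$.*

*Proof.* Assume $\nu\ge2$, and let $\mu$ nodes be marked. Given the mixture, an entry is a multilinear form in the independent centered variables $\Xi_v(w)$, whose $\nu$-norms are $O(\sqrt{1+Y(w)})$. Apply the Marcinkiewicz–Zygmund and Minkowski inequalities to one marked node at a time. The conditional $\nu$-norm of the entry is then $O(\sqrt Q)$, where

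$$Q=\sum_{(w_v)}\Big(\text{coefficient of }\prod_{v\text{ marked}}\Xi_v(w_v)\Big)^2\prod_{v\text{ marked}}\big(1+Y(w_v)\big).$$

When $\mu=0$, $Q$ is the square of the entry. In all cases $Q$ is a nonnegative polynomial of bounded degree in the mixture, so by (2) it suffices to bound $\mathbb EQ$.

Expand the square. This gives a sum over two assignments of chains, and an average over two labelings $\phi,\phi'$. A summand has one factor $Z$ for each unmarked node in each copy. For each marked node it has the factor

$$K_v=\sum_w\phi_v(w)\,\phi'_v(w)\,\big(1+Y(w)\big),$$

where $\phi_v$ is the tensor product of the labels in the word of $v$. By Hölder's inequality, a summand has expectation $O(L^\mu)$. Also $K_v=0$ unless $\phi$ and $\phi'$ agree on the letters of $v$, so we assume that they do.

We claim that the expectation vanishes unless the two assignments use the same set of chains, and $\phi$ and $\phi'$ agree on every cut letter.

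Let $a$ be a cut signed letter of an unmarked node, let the first assignment give that node chain $\ell$, and let $\phi(a)=e_i-e_j$. Exchange the names of the states $i$ and $j$ in chain $\ell$ alone. This preserves the law of the mixture and every $K_v$. It negates the factors $Z^\ell$ that contain the label $e_i-e_j$, and fixes all other factors. Since $a$ is cut, exactly one factor of the first copy is negated. So the expectation is zero unless the second copy uses chain $\ell$ and $\phi'(a)=\phi(a)$.

Every block has a cut signed letter, by Definition 2(a) applied to that block and its complement. Hence the two sets of chains must coincide.

It remains to treat a cut plain letter, with label $e_k$ under $\phi$. Its site has a crossing color-3 edge, say with label $e_i-e_j$. If an end of that edge is marked, then $\phi$ and $\phi'$ already agree on the plain letter. Otherwise let $\ell$ be the chain at one end in the first copy, and exchange only the two entries $X^\ell(k,i)$ and $X^\ell(k,j)$. This again preserves the law and every $K_v$. It negates exactly the factors $Z^\ell$ that contain both $e_k$ and $e_i-e_j$. The first copy has one such factor, so $\phi'$ must also give the plain letter the label $e_k$. This proves the claim.

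There are $O(L^{r-\mu})$ pairs of assignments that use the same set of chains, and $O(L^{r-\mu-1})$ if the main block must receive $\ell$. A fraction $h^{-V(\pi)}$ of the pairs of labelings agree on the cut letters. So $\mathbb EQ$ is $O(L^rh^{-V(\pi)})$ for $\mathcal N_\pi$, and $O(L^{r-1}h^{-V(\pi)})$ for $\mathcal N_{\pi,\ell}$. Now apply (3). $\square$

The total noise may still be much larger than the contribution of one chain. We show that it is small in operator norm. Divide the row ports into three groups of $p$, and add the start port to the third group. Then $T=\mathcal N(\hat Y)/c$ is a three-way tensor. Put

$$a^\ell=(y^\ell)^{\otimes p},\qquad b^\ell=a^\ell\otimes z^\ell,\qquad\mathcal E=T-\sum_\ell a^\ell\otimes a^\ell\otimes b^\ell.$$

**Lemma 6.** *With overwhelming probability, each of the three flattenings of $\mathcal E$ has operator norm $O(n^{-\eta/2})$.*

*Proof.* We treat one pattern at a time. By Minkowski's inequality, the entrywise moment bounds of Lemmas 4 and 5 also hold for the norms of the tensors. If $V(\pi)>B$, Lemma 5 gives $\|\mathcal N_\pi\|\le1/n$ with overwhelming probability, which suffices.

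If $V(\pi)\le B$, take as main block the one given by Definition 2(b). It contains the sites of at least $p-B=t$ row ports from each group, and so it is unmarked. For the one-block pattern, let $E_\ell=\mathcal N(Z^\ell)-c\,\Theta^\ell$. For any other pattern, let $E_\ell=\mathcal N_{\pi,\ell}$. The pattern contributes $c^{-1}\sum_\ell E_\ell$ to $\mathcal E$. With overwhelming probability, $\|E_\ell\|\le n^{-\eta/2}$ for all $\ell$.

At a row port in the main block, $E_\ell$ depends on the indices $i,j$ only through the factor $x^\ell_k(i)x^\ell_k(j)$, because $\mathsf i$ and $\mathsf j$ end their words. So $E_\ell$ is fixed by applying, at that port, the orthogonal projection $\Pi_\ell$ onto

$$\operatorname{span}\{e_k\otimes x^\ell_k\otimes x^\ell_k:k\in A\}.$$

By (4), $\|\Pi_\ell\Pi_{\ell'}\|_{\rm op}\le2n^{-0.8}$ for $\ell\ne\ell'$.

Fix a flattening. Let $P_\ell$ apply $\Pi_\ell$ at $t$ such ports on its row side, and let $P'_\ell$ do the same on its column side. Then $\|P_\ell P_{\ell'}\|_{\rm op}\le(2n^{-0.8})^t\le1/L$ for $\ell\ne\ell'$. The block Gram matrix of the ranges of the $P_\ell$ therefore has norm at most $2$, that is, $\|\sum_\ell P_\ell\|_{\rm op}\le2$. The same holds for the $P'_\ell$. Since $E_\ell=P_\ell E_\ell P'_\ell$, for unit vectors $u,u'$ Cauchy–Schwarz gives

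$$\Big|\sum_\ell\langle u,E_\ell u'\rangle\Big|\le n^{-\eta/2}\sum_\ell\|P_\ell u\|\,\|P'_\ell u'\|\le2n^{-\eta/2}.\qquad\square$$

### 4.3 Diagonalization

Draw a standard Gaussian vector $g$ in the first factor of $T$, and contract with it to obtain a matrix $T(g)$. If the two largest singular values differ by at least $1$, keep the top right singular vector. Repeat this $nL^2$ times.

By (4), the Gram matrices of $(a^\ell)$ and $(b^\ell)$ are within $O(n^{-0.4})$ of the identity in operator norm. So, viewed as matrices, these families are within $O(n^{-0.4})$ of orthonormal families $(\tilde a^\ell)$ and $(\tilde b^\ell)$.

A Gaussian series $\sum_ig_iG_i$ of $d_1\times d_2$ matrices has norm above $\beta$ with probability at most $(d_1+d_2)e^{-\beta^2/2\sigma^2}$, where $\sigma^2=\max(\|\sum G_iG_i^\top\|_{\rm op},\|\sum G_i^\top G_i\|_{\rm op})$ [16]. For $\mathcal E(g)$, the parameter $\sigma$ is the larger of two flattening norms. Hence, with overwhelming probability, every trial satisfies

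$$\Big\|T(g)-\sum_\ell\gamma_\ell\,\tilde a^\ell\otimes\tilde b^\ell\Big\|_{\rm op}=O(n^{-\eta/2}\log n),$$

where the $\gamma_\ell=\langle g,\tilde a^\ell\rangle$ are independent standard Gaussians. By the perturbation theorems of Weyl and Wedin, every kept vector is within $n^{-\eta/3}$ of some $\pm b^\ell$.

Conversely, fix $\ell$ and let $\beta=\sqrt{2\log4L}$. With probability $\Omega(L^{-2})$, a trial has $|\gamma_\ell|\ge\beta+2$ while all other $|\gamma_{\ell'}|$ are at most $\beta$. Such a trial keeps a vector near $\pm b^\ell$. So every chain is found with overwhelming probability.

Discard each vector whose inner product with an earlier one exceeds $1/2$ in absolute value. Exactly one vector per chain remains.

### 4.4 Row recovery

Fix a chain and drop the index $\ell$. If a matrix is within $\rho$ of a rank-one matrix of norm $\Theta(1)$, its top singular vectors are within $O(\rho)$ of the normalized factors, up to sign. Applying this to two flattenings of the kept vector gives estimates of $\pm y$ and $\pm z$ with error $O(n^{-\eta/3})$.

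Let $\rho_k$ be the error in the slice $y(k,\cdot,\cdot)=x_k\otimes x_k$, and let $\rho_0$ be the error in $z$. The average of $\rho_k$ over $k\in A$ is $O(n^{-\eta/3})$. For $k\in A\cup\{0\}$, the top left singular vector $\hat x_k$ of the estimated slice is within $O(\rho_k+n^{-0.4})$ of $\pm x_k$.

Choose the sign that gives $\hat x_k$ more negative entries. Since $55\%$ of the entries of $x_k$ are below $-0.1$, this choice is correct when $\rho_k$ is below a small constant. For larger $\rho_k$, the bound $\|\hat x_k-x_k\|=O(\rho_k)$ holds for either sign.

Form the vector equal to $(1+\hat x_k)/n$ on $A$ and to $0$ on the pools. By (4), its $\ell_1$ distance from $M(k,\cdot)$ is

$$O(\rho_k+n^{-0.4}+n^{-\eta}\log^2n).$$

Output a nearest probability vector in $\ell_1$, which at most doubles this distance. The rows of pool states form an $O(n^{-\eta})$ fraction of all rows, and we set them to be uniform. Both errors in Theorem 3 are now $O(n^{-\eta/3})$, which is below $n^{-\eta/4}=n^{-\epsilon/(8t)}$ for large $n$. This proves the theorem. $\square$

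## 5 Lower bound

Since the chains are unordered, we ask a polynomial to estimate a symmetric function of them. Fix a set $K$ of $5t$ distinct states $k_a,i_a,i'_a,j_a,j'_a$, for $a\in[t]$. Define

$$\chi(X)=\prod_{a=1}^t\big(X(k_a,i_a)-X(k_a,i'_a)\big)\big(X(k_a,j_a)-X(k_a,j'_a)\big),\qquad F=\sum_\ell\chi(X^\ell).$$

Thus $F$ is a moment of the kind computed in the lifting step, and it can be read off from the mixture. Let $\mathrm{Corr}_D$ be the supremum of $\mathbb E[Ff]/(\|F\|_2\|f\|_2)$ over polynomials $f$ of degree at most $D$ in the exact $t$-trail probabilities.

**Theorem 7** (Low-degree threshold). *Let $t\ge5$.*

*(a) If $L\le n^{t/2-\epsilon}$, then $\mathrm{Corr}_D\to1$ for some constant $D$.*

*(b) If $L\ge n^{t/2+\epsilon}$, then $\mathrm{Corr}_D\to0$ for $D=\lfloor n^\delta\rfloor$, for some $\delta=\delta(t,\epsilon)>0$.*

Part (b) also covers polynomials in sampled counts, by taking their conditional expectation given the mixture. It shows that no other network, and no other polynomial of this degree, can carry out the lifting step at a larger exponent. Like all low-degree bounds, it is evidence of hardness for general algorithms and not a proof.

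Norms in this section are the usual Euclidean and $L^2$ norms. The exponent $t/2$ comes from the following consequence of symmetry.

**Lemma 8.** *Let $G\in(\mathbb R^n)^{\otimes N}$ be invariant under permutations of the states outside $K$, and let it change sign under each of the $2t$ transpositions $(i_a\,i'_a)$ and $(j_a\,j'_a)$. Suppose that $|\langle G,u_1\otimes\dots\otimes u_N\rangle|\le1$ for all unit vectors $u_1,\dots,u_N$. Then $\|G\|^2\le(CN^2)^N\,n^{N/2-t}$, where $C$ depends only on $t$.*

*Proof.* Let $n'=n-5t\ge n/2$. Let $u$ be the normalized indicator of $[n]\setminus K$, and let $d_{ij}=(e_i-e_j)/\sqrt2$. Then

$$I=\sum_{i\in K}e_ie_i^\top+uu^\top+\frac2{n'}\sum_{i<j,\ i,j\notin K}d_{ij}d_{ij}^\top.$$

Using this in each of the $N$ slots writes $\|G\|^2$ as a weighted sum of terms $\langle G,u_1\otimes\dots\otimes u_N\rangle^2$, each at most $1$.

Consider a nonzero term in which $s$ slots hold differences $d_{ij}$. Each of the $2t$ transpositions must move some slot, so $s\le N-2t$. Each difference must share a state with another, since otherwise exchanging its two states would negate the inner product. So the differences form a multigraph with at least two edges in every component, and they involve at most $3s/2$ states.

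There are at most $(2s)^{2s}n^{3s/2}$ such sequences of differences, and each has weight at most $(4/n)^s$. There are at most $(5t+2)^N$ ways to decide which slots hold differences and to fill the others. Multiplying these bounds proves the lemma. $\square$

For part (b), rescale $\chi$ so that $\|\chi\|_2=1$, and note that $\mathbb E\chi=0$. Let $H$ be the span of the functions $Z(w)-\mathbb EZ(w)$, for $w\in[n]^t$, in the $L^2$ space of a single chain. For $\theta\in H$, let $e_D(\theta)=\sum_{d\le D}\theta^d/d!$, and define

$$\varphi(\theta)=\frac{\operatorname{Proj}_He_D(\theta)}{\mathbb E\,e_D(\theta)},\qquad\psi(\theta)=\frac{\mathbb E[\chi\,e_D(\theta)]}{\mathbb E\,e_D(\theta)}.$$

These describe how the trail probabilities and $\chi$ respond when the law of one chain is tilted by $\theta$. We express the second response in terms of the first.

**Lemma 9.** *There are symmetric tensors $\Psi_r\in H^{\otimes r}$ such that $\psi(\theta)=\sum_{r\ge1}\langle\Psi_r,\varphi(\theta)^{\otimes r}\rangle$ near $\theta=0$, and*

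$$\|\Psi_r\|^2\le(CD)^{Cr}\,n^{tr/2-t}\qquad(1\le r\le D),$$

*where $C$ depends only on $t$.*

*Proof.* Work in the complexification of $H$. By (2), there is $\Lambda=O(D^t)$ with $\Lambda\ge1$ and $\|\theta\|_{2D}\le\Lambda\|\theta\|_2$. For $\|\theta\|_2\le1/(2\Lambda)$, it follows that $\|e_D(\theta)-1-\theta\|_2\le\Lambda^2\|\theta\|_2^2\le1/4$. Therefore

$$\|\varphi(\theta)-\theta\|_2\le2\Lambda^2\|\theta\|_2^2,\qquad|\psi(\theta)|\le1.$$

Let $\rho=1/(16\Lambda^2)$. By Cauchy's estimate, $\varphi-\mathrm{id}$ is $\frac12$-Lipschitz on the ball of radius $\rho$. The contraction principle then gives a holomorphic inverse of $\varphi$ on the ball of radius $\rho/2$.

Let $\Psi_r$ be the Taylor coefficients of $\psi\circ\varphi^{-1}$, which are real. This function vanishes at $0$ and is bounded by $1$. By Cauchy's estimate and polarization, $\Psi_r$ is at most $(2e/\rho)^r$ in absolute value on any product of $r$ unit vectors.

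Permutations of the states preserve the law of a chain, so they act orthogonally on $H$ and commute with $\varphi$. Hence $\Psi_r$ inherits the invariances and sign changes of $\chi$, which are those required in Lemma 8.

The map $e_w\mapsto Z(w)-\mathbb EZ(w)$ from $(\mathbb R^n)^{\otimes t}$ onto $H$ commutes with permutations. The polar decomposition of its adjoint gives an isometric embedding of $H$ in $(\mathbb R^n)^{\otimes t}$ that also commutes with them. Apply Lemma 8, with $N=tr$, to the image of $(\rho/2e)^r\Psi_r$. $\square$

*Proof of Theorem 7.* (a) Use the parameters $\eta,h,\lambda$ of Section 4 and a $\lambda$-robust network with $t$ row ports, whose pools avoid $K$. At port $a$, give the free letters the labels $e_{k_a}$, $e_{i_a}-e_{i'_a}$ and $e_{j_a}-e_{j'_a}$. The value $f$ of the network on $Y$ is then a signed sum of $4^t$ entries of $\mathcal N(Y)$. It is a polynomial of constant degree in the $t$-trail probabilities, since shorter trails are marginals.

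By Lemma 4, the one-block pattern contributes $cF$ plus $L$ independent errors, each of norm $O(n^{-\eta})$. These errors have mean zero, because the transposition $(i_1\,i'_1)$ negates them. By Lemma 5, the other patterns have norm $O(\sqrt L\,n^{-\eta})$. Thus $\|f-cF\|_2=o(\sqrt L)$. On the other hand, $\|F\|_2=\Theta(\sqrt L)$ by (1).

(b) View $\Psi_r$ as a symmetric function of $r$ chains, with mean zero in each argument. For $D\le L$, define

$$U=L\sum_{r=1}^D\binom Lr^{-1}\sum_{\ell_1<\dots<\ell_r}\Psi_r(X^{\ell_1},\dots,X^{\ell_r}).$$

Let $S(\theta)=\sum_\ell\theta(X^\ell)$. Independence of the chains gives the following identities of formal power series in $\theta$, up to degree $D$:

$$\mathbb E[Fe^{S(\theta)}]=L\,(\mathbb E\,e_D(\theta))^L\,\psi(\theta),\qquad\mathbb E[Ue^{S(\theta)}]=L\,(\mathbb E\,e_D(\theta))^L\sum_{r=1}^D\langle\Psi_r,\varphi(\theta)^{\otimes r}\rangle.$$

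By Lemma 9, the right sides agree up to degree $D$. The powers $S(\theta)^d$ with $d\le D$ span the polynomials of degree at most $D$ in $Y$. So every such polynomial $f$ satisfies $\mathbb E[Ff]=\mathbb E[Uf]\le\|U\|_2\|f\|_2$.

The summands of $U$ are orthogonal, and $\|F\|_2^2=L$. Using $\binom Lr\ge(L/D)^r$, we obtain

$$\mathrm{Corr}_D^2\le L\sum_{r=1}^D\binom Lr^{-1}\|\Psi_r\|^2\le\frac L{n^t}\sum_{r\ge1}\Big(\frac{D\,(CD)^C\,n^{t/2}}L\Big)^r.$$

Choose $\delta$ so that $D(CD)^C\le n^\epsilon/2$ for large $n$. The series then has ratio at most $1/2$, and $\mathrm{Corr}_D^2\le n^{\epsilon-t/2}\to0$. $\square$

## 6 Analysis

It remains to show that robust networks exist. Give each edge of color $a$, opened or not, the weight $\alpha_a$. For $t=4$ we set $(\alpha_1,\alpha_2,\alpha_3)=(1,1,3/2)$, which shares the plain letter of a site between its two color-3 edges. For every $t\ge4$,

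$$\alpha_1+\alpha_2+\alpha_3=2\kappa,\qquad1\le\alpha_a\le\kappa,\qquad4\alpha_1\ge2\kappa. \tag{6}$$

Let $\partial C$ be the total weight of the edges leaving a set $C$ of nodes.

The edges of colors 1 and 3 form $m$ cycles of length $4m$, which we call *staircases*. Staircase $d$ consists of the north and west nodes of the sites with $\sigma-\tau=d$, and the south and east nodes of the sites with $\sigma-\tau=d-1$. Consecutive staircases are joined by $2m$ edges of color 2. The two color-3 edges of a site lie on different staircases.

**Lemma 10** (Boundaries). *If $m\ge t$, every nonempty proper set $C$ of nodes has $\partial C\ge2\kappa$.*

*Proof.* Each color class is a perfect matching. So the number of its edges that leave $C$ has the parity of $|C|$. If $|C|$ is odd, all three colors leave $C$, and (6) gives the bound. If $|C|$ is even and at least two colors leave $C$, each does so at least twice. Any two of the three weights sum to at least $\kappa$, so again $\partial C\ge2\kappa$.

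The graph is connected, so in the remaining case exactly one color leaves $C$. If it is color 1, then $C$ is a union of sites. The torus grid is 4-edge-connected, so $\partial C\ge4\alpha_1\ge2\kappa$. If it is color 2, then $C$ is a union of staircases, so $\partial C\ge2m\ge2\kappa$. The reflection $\tau\mapsto-\tau$ exchanges colors 2 and 3, so the same edge count applies to color 3. $\square$

Opening an edge removes summed letters. We now show that ports placed far apart cost arbitrarily little.

**Theorem 11** (Robust networks exist). *Let $0<\lambda<\kappa$ and $q\ge1$, and put $V_0=\lambda qt/(\kappa-\lambda)$. If $\Delta\ge4V_0^2+t+4$, the network with $q$ ports is $\lambda$-robust.*

*Proof.* Fix a partition with $r\ge2$ blocks and $V$ cut letters. The case $r=1$ is trivial.

*Condition (b).* The nodes in one horizontal or vertical line of sites induce a ring of 4-cycles. This graph is 2-edge-connected and contains at most one opened edge, so its unopened edges connect it. Every unopened crossing edge carries a cut letter, and lies in at most one line of each direction. Hence at most $V$ lines of each direction meet more than one block.

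If $V<m$, some line of each direction lies within a single block. Every horizontal line meets every vertical line, so all such lines lie in the same block, which we call the *large block*. At most $4V^2$ nodes lie outside it. The ports are on distinct horizontal lines, so the large block contains the sites of all but at most $V$ of them. If $V\ge m$, then $V\ge q$ and (b) is trivial.

*Condition (a).* The number $V$ is at least the total weight of the crossing edges, minus the following *losses*:

- An opened edge that crosses loses its whole weight.
- For $t=4$, the unopened color-3 edge at a row port loses $1/2$ if it crosses.

The losses total at most $qt$. By Lemma 10, the crossing edges weigh at least $\kappa r$, so $\kappa r\le V+qt$. If $V\ge V_0$, the right side is at most $\kappa V/\lambda$, which proves (a).

Suppose instead that $V<V_0$. Then $V<m$, so the large block exists. Let $C$ be a connected component of the graph induced by the nodes outside it, and let $C$ meet $r_C$ blocks. Apply Lemma 10 to the intersections of $C$ with these blocks. The crossing edges that touch $C$ then have total weight at least

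$$\kappa\,r_C+\tfrac12\,\partial C.$$

We claim that these edges lose at most $\partial C/2$. The set $C$ is connected and has fewer than $4V_0^2$ nodes, so it touches losing edges of at most one port. If it touches a single losing edge, the loss is at most $\kappa\le\partial C/2$.

If it touches two, then $t=4$, they are the two color-3 edges of one site, and the loss is $2$. In this case $C$ meets two different staircases, and it is too small to contain either. Each staircase therefore has at least two edges leaving $C$, so $\partial C\ge4$. This proves the claim.

Every crossing edge touches exactly one component $C$. Summing over components gives $V\ge\kappa\sum_Cr_C\ge\kappa(r-1)$. $\square$

## 7 Conclusions

Short trails allow efficient recovery of polynomially more random chains than the rank conditions suggest. For $t\ge5$, the exponent $t/2$ is attained by a polynomial-time algorithm working from samples, and it is the threshold for low-degree estimation of the moment $F$.

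For $t=4$, the algorithm reaches $7/4$, while the proof of Theorem 7(b) gives hardness only above the exponent $2$. We conjecture that $7/4$ is the true low-degree threshold. It is also open whether our estimates can be refined to exact recovery, and whether the same exponents hold for small perturbations of arbitrary chains.
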